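\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adj}{adj}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\vskip 0.3cm\par}
\newcommand{\sn}[1]{\langle #1\rangle}

\begin{document}

\title{On the inverse eigenvalue problem for sign-regular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Gantmacher and Krein, a strictly sign-regular matrix has real eigenvalues of distinct moduli, with signs fixed by its signature. The signature is shown to constrain the moduli as well. If $|\lambda_1|>\cdots>|\lambda_n|$ and $\lambda_{k-1}\lambda_{k+1}<0$ for $\nu-2$ values of $k$, then
$$|\lambda_1/\lambda_n|\geq 4(\nu/\pi)^{2\nu},$$
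and the same bound holds for the condition number. A sufficient condition for realizability is proved for all signatures. When $\nu=n$, the results solve the inverse eigenvalue problem up to a factor of $3$ in each ratio of consecutive eigenvalues, uniformly in $n$. For matrices with all minors negative, the problem is solved exactly.
\end{abstract}

\section{Introduction}

A real matrix is {\em strictly sign-regular\/} if, for each $k$, its minors of order $k$ are nonzero and have a common sign $\varepsilon_k$. Such matrices are the basic variation diminishing transformations~\cite{GK,Ka}. Gantmacher and Krein~\cite[Chapter~V]{GK} proved that their eigenvalues are real and can be numbered so that
\begin{equation}
|\lambda_1|>|\lambda_2|>\cdots>|\lambda_n|>0,\qquad \sign\lambda_k=\varepsilon_{k-1}\varepsilon_k\quad(\varepsilon_0:=1). \label{gk}
\end{equation}
This paper is about the converse: which $n$-tuples~(\ref{gk}) occur?

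All positive tuples do~\cite{BJ}. So do all alternating ones. This follows from Holtz's solution~\cite{H} of the inverse eigenvalue problem for symmetric anti-bidiagonal matrices, which is the starting point of this work; see also Tyaglov~\cite{T}. For other signatures, the closest results known to us are the existence of matrices with any signature~\cite{GK}, their explicit construction by Choudhury and Yadav~\cite{CY}, and the study of matrices with all minors negative by Fallat and van den Driessche~\cite{FD}.

The positive and alternating cases turn out to be exceptional. What matters is the set of {\em breaks}, the indices $k$ with $\lambda_{k-1}\lambda_{k+1}<0$. Many breaks force eigenvalues and singular values to decay faster than exponentially. For example, a strictly sign-regular matrix of order $13$ whose eigenvalues have the signs $+,+,-,-,+,+,\ldots$ has condition number above $10^{16}$.

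Theorem~\ref{main} gives, for every signature, a necessary and a sufficient condition for realizability in terms of one convex minimization problem. Theorem~\ref{explicit} turns them into explicit inequalities. The two conditions agree up to the factor $3$ when all of $2,\ldots,n-1$ are breaks. They therefore also describe, up to that factor, the moduli that can be realized with every choice of signs. When breaks are sparse, the two conditions are far apart, and an exact description for general signatures remains open. Theorem~\ref{negative} provides one for matrices with all minors negative. The corollaries treat matrices of order three and sign-regular kernels.

The proofs use totally positive flags. The eigenvector bases below correspond to Lusztig's totally positive tori~\cite{L,BK}, and the variables $y_{ij}$ are of the same kind as the triple ratios of Fock and Goncharov~\cite{FG}. Positivity of flags was used to bound eigenvalue ratios, in a different setting, by Lee and Zhang~\cite{LZ}. The Jacobi matrices in Theorem~\ref{negative} are the persymmetric ones of Hochstadt~\cite{Ho} and Hald~\cite{Ha}.

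\section{Definitions and notation}

Matrices are real and, unless stated otherwise, of order $n\geq2$. As in~\cite{H}, $A(\alpha,\beta)$ is the submatrix with rows $\alpha$ and columns $\beta$, taken in increasing order, $A[\alpha,\beta]$ is its determinant, and $A(\alpha):=A(\alpha,\alpha)$. The symbol $i{:}j$ stands for $\{i,\ldots,j\}$. Empty minors and empty products equal $1$. A minor is {\em contiguous\/} if $\alpha$ and $\beta$ are intervals. It is a {\em corner\/} minor if each of them is $1{:}k$ or $n{-}k{+}1{:}n$. Let $J$ be the antidiagonal unit matrix, and put
$$S:=\diag(1,-1,1,\ldots),\qquad E_k(c):=I+c\,e_{k+1}e_k^T.$$
Right multiplication by $E_k(c)$ adds $c$ times column $k+1$ to column $k$.

The sequence $(\varepsilon_k)$ is the {\em signature}. If zero minors are allowed, the matrix is called {\em sign-regular}. A matrix is {\em totally positive\/} ({\em totally negative\/}) if all its minors are positive (negative). A triangular matrix is {\em $\Delta$-positive\/} if all minors not forced to vanish by triangularity are positive. Eigenvalues of strictly sign-regular matrices are numbered as in~(\ref{gk}), and singular values are denoted by $s_1\geq s_2\geq\cdots$.

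An index $k$ with $1<k<n$ is a {\em break\/} of the signature if
$$\varepsilon_{k-2}\varepsilon_{k-1}\varepsilon_k\varepsilon_{k+1}=-1,$$
which by~(\ref{gk}) means $\lambda_{k-1}\lambda_{k+1}<0$. The {\em nodes\/} are the breaks together with $1$ and $n$.

For an array $y=(y_{ij})_{1\leq i<j\leq n-1}$ of positive numbers, define
\begin{equation}
\phi_k(y):=\Bigl(\sum_{i=1}^{k}\ \prod_{l=i}^{k-1}y_{lk}\Bigr)\Bigl(\sum_{j=k}^{n-1}\ \prod_{l=k+1}^{j}y_{kl}^{-1}\Bigr),\qquad k=1,\ldots,n-1. \label{phi}
\end{equation}
For an $n$-tuple $\Lambda=(\lambda_1,\ldots,\lambda_n)$ of nonzero reals, define
$$\rho(\Lambda):=\min_y\ \max_k\ |\lambda_{k+1}/\lambda_k|\,\phi_k(y).$$
For instance, $\rho(\lambda_1,\lambda_2,\lambda_3)=|\lambda_2/\lambda_1|+|\lambda_3/\lambda_2|$. By H\"older's inequality, $\log\phi_k$ is convex in the variables $\log y_{ij}$. Each sum in~(\ref{phi}) contains the term $1$, so an upper bound on all $\phi_k$ bounds every term. By induction on $j-i$, it then bounds every $y_{ij}^{\pm1}$. Hence the minimum is attained.

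The {\em flag minors\/} of a matrix $X$ are $x_\beta:=X[n{-}k{+}1{:}n,\beta]$, where $k=\#\beta$. If they are all positive, $X$ is {\em flag-positive}, and for $p<q$ we put
$$f_{pq}(X):=\frac{x_{(1:p-1)\cup\{q\}}}{x_{1:p}},\qquad g_{pq}(X):=\frac{x_{\{p\}\cup(q+1:n)}}{x_{q:n}}.$$
These ratios do not change when $X$ is multiplied on the left by an upper triangular matrix with positive diagonal.

A nonsingular matrix $V$ is a {\em Sturm basis\/} if $V[\alpha,1{:}k]>0$ and $V^{-1}[1{:}k,\alpha]>0$ for all $k$ and all $\alpha$ of size $k$. In that case $V^{-T}$ and $V^\sharp:=JVS$ are Sturm bases too.

The following classical facts will be used; see~\cite{A,GK,Ka,P}, and~\cite{C} for (F3).
\begin{itemize}
\item[(F1)] The eigenvectors of a strictly sign-regular matrix, ordered as in~(\ref{gk}) and given suitable signs, form a Sturm basis. (This is Perron's theorem for the compound matrices.)
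\item[(F2)] (Fekete's criterion.) A matrix is strictly sign-regular if its contiguous minors of each order are nonzero and of one sign. It is flag-positive if $x_\beta>0$ for all intervals $\beta$.
\item[(F3)] A lower triangular $L$ is $\Delta$-positive if all $L[\alpha,1{:}k]$ are positive, or if all its flag minors are positive. A product, in either order, of a lower and an upper triangular matrix with positive diagonals is totally positive if and only if both factors are $\Delta$-positive.
\item[(F4)] A $\Delta$-positive unit lower triangular matrix is a product of matrices $E_k(c)$ with $c>0$.
\item[(F5)] A sign-regular matrix is a limit of strictly sign-regular ones with the same signature.
\end{itemize}

\section{Results}

\begin{thm}\label{main}
{\rm(a)} Let $A$ be strictly sign-regular, and let $p_1<\cdots<p_\nu$, $\nu\geq2$, be consecutive nodes of its signature. Then its eigenvalues and singular values satisfy
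$$\rho(\lambda_{p_1},\ldots,\lambda_{p_\nu})\leq1,\qquad \rho(s_{p_1},\ldots,s_{p_\nu})\leq1.$$
In particular, $\rho(\lambda_1,\ldots,\lambda_n)\leq1$ if all of $2,\ldots,n-1$ are breaks.

{\rm(b)} Every $n$-tuple $\Lambda$ of nonzero reals with $\rho(\Lambda)\leq1/3$, whatever its signs, is the spectrum of a symmetric strictly sign-regular matrix.
\end{thm}

The proof needs four lemmas. The first explains the functions $\phi_k$. In subscripts, juxtaposition denotes union.

\begin{lemma}\label{coord}
Let $X$ be flag-positive.

{\rm(a)} If $p<q$ and $\gamma$ is disjoint from $p{:}q$, then $x_{\gamma q}/x_{\gamma p}\leq f_{pq}(X)$ and $x_{\gamma p}/x_{\gamma q}\leq g_{pq}(X)$.

{\rm(b)} There is a positive array $y$ with $f_{k,k+1}(X)\,g_{k,k+1}(X)=\phi_k(y)$ for all $k$. Every positive array $y$ arises in this way from some $X$.
\end{lemma}

\pf For $i<j<l$ outside $\gamma$, flag minors satisfy the Pl\"ucker relation
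\begin{equation}
x_{\gamma j}\,x_{\gamma il}=x_{\gamma i}\,x_{\gamma jl}+x_{\gamma l}\,x_{\gamma ij}. \label{plucker}
\end{equation}
Hence $x_{\gamma q}/x_{\gamma p}$ increases when an index smaller than $p$ is adjoined to $\gamma$, and decreases when an index larger than $q$ is adjoined. This gives (a).

For (b), apply~(\ref{plucker}) to $\gamma=i{+}1{:}k{-}1$ and the triple $(i,k,k+1)$, and to $\gamma=k{+}2{:}j$ and the triple $(k,k+1,j+1)$. Telescoping gives $f_{k,k+1}=\sum_{i=1}^k u(i,k)$ and $g_{k,k+1}=\sum_{j=k}^{n-1}v(k,j)$, where
$$u(i,k):=\frac{x_{i:k-1}\,x_{i+1:k+1}}{x_{i:k}\,x_{i+1:k}},\qquad v(k,j):=\frac{x_{k:j}\,x_{k+2:j+1}}{x_{k+1:j}\,x_{k+1:j+1}}.$$
Now $u(k,k)v(k,k)=1$, and for $i<j$
\begin{equation}
\frac{u(i,j)}{u(i+1,j)}=\frac{v(i,j-1)}{v(i,j)}=\frac{x_{i:j-1}\,x_{i+1:j+1}\,x_{i+2:j}}{x_{i:j}\,x_{i+1:j-1}\,x_{i+2:j+1}}=:y_{ij}. \label{triple}
\end{equation}
Thus $f_{k,k+1}g_{k,k+1}=\phi_k(y)$.

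Conversely, given $y$, set $x_{1:j}=x_{j:j}=1$ and solve~(\ref{triple}) for $x_{i+1:j+1}>0$, by induction on $j-i$ and then on $i$. A matrix with these minors is built from the bottom row up and from left to right, since each minor is an affine function of its upper right entry with nonzero slope. It is flag-positive by (F2). \eop

\begin{lemma}\label{bases}
A matrix is flag-positive if and only if it equals $RM$, with $R$ upper triangular with positive diagonal and $M$ unit lower triangular and $\Delta$-positive. Every Sturm basis is flag-positive. Every flag-positive orthogonal matrix is a Sturm basis.
\end{lemma}

\pf The first claim follows from Gaussian elimination and (F3).

For a Sturm basis $V$, write $V=L_1R_1$ and $V^{-1}=L_2R_2$ with $L_i$ lower and $R_i$ upper triangular, and with unit diagonals in $R_1$ and $L_2$. By (F3), $L_1$ and $R_2$ are $\Delta$-positive, so $L_2^{-1}R_1^{-1}=R_2L_1$ is totally positive. Hence $L_2^{-1}$ is $\Delta$-positive, and $V=R_2^{-1}L_2^{-1}$ is flag-positive.

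If $Q=RM$ is flag-positive and orthogonal, then $R^{-1}R^{-T}=MM^T$ is totally positive, so $R^{-T}$ is $\Delta$-positive. Since $Q=R^{-T}M^{-T}$, we get $Q^{-1}[1{:}k,\alpha]=Q[\alpha,1{:}k]=R^{-T}[\alpha,1{:}k]>0$. \eop

The next lemma is the key step. It is the only place where breaks are used.

\begin{lemma}\label{key}
Let $AV=UD$, where $A$ is strictly sign-regular, $U$ and $V$ are Sturm bases, and $D=\diag(d_1,\ldots,d_n)$. Put $\xi_k:=d_{k+1}/d_k$. Suppose that $p<q$, that $\xi_p,\ldots,\xi_{q-1}>0$, that $\xi_{p-1}<0$ if $p>1$, and that $\xi_q<0$ if $q<n$. Then
$$|d_q/d_p|\;f_{pq}(U)\,g_{pq}(V)\leq1.$$
\end{lemma}

\pf Write $V=RM$ as in Lemma~\ref{bases}, so that $g_{pq}(V)=M_{qp}$. Let $H$ be a $\Delta$-positive unit lower triangular matrix so close to $I$ that $M':=H^{-1}M$ is still $\Delta$-positive. By (F4), $M'=E_{k_N}(c_N)\cdots E_{k_1}(c_1)$ with all $c_r>0$. Put $V_0:=V$, $U_0:=U$, and
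$$V_r:=V_{r-1}E_{k_r}(-c_r),\qquad U_r:=AV_rD^{-1}=U_{r-1}E_{k_r}(-c_r\xi_{k_r}),\qquad r=1,\ldots,N.$$

We first show that all $V_r$ and $U_r$ are Sturm bases. The inverses are multiplied on the left by unit lower triangular matrices, so their minors in rows $1{:}j$ do not change. Suppose that $Y:=V_{r-1}$ is a Sturm basis, and let $k:=k_r$. Then $V_r[\alpha,1{:}j]=Y[\alpha,1{:}j]$ for $j\neq k$, while
$$V_r[\alpha,1{:}k]=Y[\alpha,1{:}k]\,\bigl(1-c_r\tau(\alpha)\bigr),\qquad \tau(\alpha):=\frac{Y[\alpha,(1{:}k{-}1)\cup\{k+1\}]}{Y[\alpha,1{:}k]}.$$
If $\alpha'$ is obtained by increasing one element of $\alpha$ by $1$, Sylvester's identity gives
$$\tau(\alpha')-\tau(\alpha)=\frac{Y[\alpha\cap\alpha',1{:}k{-}1]\;Y[\alpha\cup\alpha',1{:}k{+}1]}{Y[\alpha,1{:}k]\;Y[\alpha',1{:}k]}>0.$$
So $\tau$ is largest at $\alpha=n{-}k{+}1{:}n$. There $1-c_r\tau>0$, because $V_r=R\cdot HE_{k_N}(c_N)\cdots E_{k_{r+1}}(c_{r+1})$ is flag-positive by Lemma~\ref{bases}. Thus $V_r$ is a Sturm basis. By the Cauchy--Binet formula, $U_r[\alpha,1{:}j]$ has the strict sign of $\varepsilon_jd_1\cdots d_j$. This sign does not depend on $r$ and is positive for $r=0$. So $U_r$ is a Sturm basis, and in particular is flag-positive.

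Now let $z(r)=(z_p,\ldots,z_q)$ be the positive row vector with entries
$$z_l:=x_{(1:p-1)\,l}\,/\,x_{(1:p-1)\,q},$$
formed from the flag minors of $U_r$. We claim that, entrywise,
\begin{equation}
z(r-1)\geq z(r)\cdot E_k(c)(p{:}q),\qquad\text{where } k:=k_r,\quad c:=c_r|\xi_k|. \label{step}
\end{equation}
If $p\leq k<q$, then step $r$ subtracts $cz_{k+1}$ from $z_k$, and~(\ref{step}) is an equality. For all other $k$ we have $E_k(c)(p{:}q)=I$, and we must show that step $r$ does not increase $z$.

For $k<p-1$ or $k>q$, nothing changes. For $k=q$, the step adds $c$ times column $q+1$ to column $q$, since $\xi_q<0$. This increases the denominator and does not affect the numerators with $l<q$. For $k=p-1$, the step adds $c$ times column $p$ to column $p-1$. With $\gamma:=1{:}p{-}2$, the minor $x_{(1:p-1)\,l}$ is unchanged for $l=p$ and is multiplied by $1+c\,x_{\gamma,p,l}/x_{\gamma,p-1,l}$ for $l>p$. This factor is largest for $l=q$, by the Pl\"ucker relation
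$$x_{\gamma,p-1,l}\,x_{\gamma,p,q}=x_{\gamma,p-1,p}\,x_{\gamma,l,q}+x_{\gamma,p-1,q}\,x_{\gamma,p,l},\qquad p<l<q.$$
This proves~(\ref{step}).

The map $L\mapsto L(p{:}q)$ is multiplicative on lower triangular matrices, and $E_k(c|\xi_k|)=|D|E_k(c)|D|^{-1}$. Iterating~(\ref{step}) therefore gives $z(0)\geq z(N)\cdot(|D|M'|D|^{-1})(p{:}q)$. Since $z_q(N)=1$,
$$1/f_{pq}(U)=z_p(0)\geq|d_q/d_p|\,M'_{qp}.$$
It remains to let $H\to I$. \eop

\begin{lemma}\label{corner}
A sign-regular matrix whose corner minors, including the determinant, are all nonzero is strictly sign-regular.
\end{lemma}

\pf By (F2), it suffices to show, by induction on $k<n$, that all the numbers
$$t_{ij}:=\varepsilon_kA[i{:}i{+}k{-}1,\;j{:}j{+}k{-}1],\qquad 1\leq i,j\leq N:=n-k+1,$$
are nonzero. Replacing $A$ by $AJ$ if necessary, assume $\varepsilon_{k-1}\varepsilon_{k+1}=1$. For a strictly sign-regular matrix with this signature, Sylvester's identity shows that the contiguous $2\times2$ minors of the positive matrix $(t_{ij})$ are positive, and hence so are all its $2\times2$ minors. By (F5), these minors are nonnegative for $A$.

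Suppose $t_{ij}=0$. Then $t_{iN}t_{Nj}\leq t_{ij}t_{NN}=0$, and after transposing we may assume $t_{iN}=0$. Since $t_{1N}>0$ and $t_{1N}t_{il}\leq t_{1l}t_{iN}$, we get $t_{il}=0$ for all $l$. So in the strip $A(i{:}i{+}k{-}1,\,1{:}n)$, any $k$ consecutive columns are dependent, while any $k-1$ consecutive columns are independent by induction. The strip then has rank $k-1$, contrary to $\det A\neq0$. \eop

\noindent{\bf Proof of Theorem~\ref{main}.} Necessity. Let $AV=UD$ with Sturm bases $U$, $V$ and $D=\diag(d_k)$. By the Cauchy--Binet formula, $\sign d_k=\varepsilon_{k-1}\varepsilon_k$. Let $p<q$ be consecutive nodes. In the notation of Lemma~\ref{key}, the ratios $\xi_p,\ldots,\xi_{q-1}$ have a common sign, and $\xi_{p-1}$, $\xi_q$, when present, have the opposite one. According as the common sign is positive or negative, apply the lemma to
$$AV=UD,\quad (JAJ)V^\sharp=U^\sharp D,\qquad\text{or to}\qquad (AJ)V^\sharp=U(DS),\quad (JA)V=U^\sharp(DS).$$
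In both cases the product of the two inequalities is
\begin{equation}
|d_q/d_p|^2\,f_{pq}(U)f_{pq}(U^\sharp)\,g_{pq}(V)g_{pq}(V^\sharp)\leq1. \label{two}
\end{equation}

For eigenvalues, take $U=V$ from (F1). For singular values, apply (F1) to the totally positive matrices $AA^T$ and $A^TA$. This gives orthogonal Sturm bases with $AV=UD$, $A^TU=VD$ and $|d_k|=s_k$. In either situation~(\ref{two}) also holds with $U$ and $V$ interchanged, so
\begin{equation}
|d_q/d_p|^4\prod_{X=U,\,U^\sharp,\,V,\,V^\sharp}f_{pq}(X)\,g_{pq}(X)\leq1. \label{four}
\end{equation}

For each of these four matrices $X$, the submatrix in the last $\nu$ rows and in columns $p_1,\ldots,p_\nu$ is flag-positive. Let $y^X$ be its array from Lemma~\ref{coord}(b). By Lemma~\ref{coord}(a),
$$\phi_l(y^X)\leq f_{p_lp_{l+1}}(X)\,g_{p_lp_{l+1}}(X),\qquad l=1,\ldots,\nu-1,$$
where $\phi_l$ is formed with $\nu$ in place of $n$. Let $y$ be the entrywise geometric mean of the four arrays. Convexity and~(\ref{four}) give $|d_{p_{l+1}}/d_{p_l}|\,\phi_l(y)\leq1$ for all $l$. This proves (a).

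Sufficiency. Choose $y$ with $|\lambda_{k+1}/\lambda_k|\,\phi_k(y)\leq1/3$ for all $k$, and take a corresponding flag-positive matrix from Lemma~\ref{coord}(b). Scale its columns by positive factors so that
$$f_{k,k+1}=g_{k,k+1}=\sqrt{\phi_k(y)},\qquad k=1,\ldots,n-1.$$
Then orthonormalize its rows from the bottom up. This does not change $f$ or $g$, and yields a flag-positive orthogonal matrix $Q$. Put
$$A_t:=Q\,\diag(t\lambda_1,t^2\lambda_2,\ldots,t^n\lambda_n)\,Q^T,\qquad 0<t\leq1.$$
Its minors of order $k$ are
\begin{equation}
A_t[\alpha,\beta]=\sum_{\#\gamma=k}Q[\alpha,\gamma]\,Q[\beta,\gamma]\prod_{l\in\gamma}t^l\lambda_l. \label{expand}
\end{equation}
By Lemma~\ref{bases}, the term $\gamma=1{:}k$ has the strict sign of $\lambda_1\cdots\lambda_k$. It dominates as $t\to0$, so $A_t$ is strictly sign-regular for small $t$.

For corner minors, this term dominates for all $t\leq1$. Indeed, let $x$ denote the flag minors of $Q$. Then $Q[n{-}k{+}1{:}n,\gamma]=x_\gamma$, and by orthogonality $|Q[1{:}k,\gamma]|=x_{\gamma^c}$, where $\gamma^c$ is the complement of $\gamma$. By Lemma~\ref{coord}(a), replacing $l\in\gamma$ by $l+1\notin\gamma$ multiplies each of $x_\gamma$ and $x_{\gamma^c}$ by at most $\sqrt{\phi_l(y)}$. It therefore multiplies the modulus of the term in~(\ref{expand}) by at most $1/3$. The set $\gamma_1<\cdots<\gamma_k$ is reached from $1{:}k$ by $\sum_i(\gamma_i-i)$ such moves, and the numbers $\gamma_i-i$ form a partition that determines $\gamma$. By Euler's generating function for partitions, the other terms have total modulus at most
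$$\prod_{j\geq1}(1-3^{-j})^{-1}-1<\Bigl(1-\sum_{j\geq1}3^{-j}\Bigr)^{-1}-1=1$$
times that of the leading one. So no corner minor of $A_t$ vanishes.

The set of $t\in(0,1]$ for which $A_t$ is strictly sign-regular is thus nonempty, open, and, by Lemma~\ref{corner}, closed. Hence it contains $t=1$. \eop

The conditions of Theorem~\ref{main} lead to explicit inequalities. Put
$$\kappa_\nu:=4\Bigl(2\sin\frac{\pi}{2\nu}\Bigr)^{-2\nu}\geq4\Bigl(\frac{\nu}{\pi}\Bigr)^{2\nu}.$$
Thus $\kappa_1=\kappa_2=1$, $\kappa_3=4$, $\kappa_4=17+12\sqrt2$, and $\kappa_{13}>10^{16}$.

\begin{thm}\label{explicit}
{\rm(a)} Let $p<q$ be nodes of a strictly sign-regular matrix, and let $\nu$ be the number of nodes in $p{:}q$. Then $|\lambda_p/\lambda_q|\geq\kappa_\nu$ and $s_p/s_q\geq\kappa_\nu$.

{\rm(b)} For every signature there is a symmetric strictly sign-regular matrix with $|\lambda_1/\lambda_n|=3^{n-1}\kappa_n$.

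{\rm(c)} An $n$-tuple of nonzero reals, with arbitrary signs, is the spectrum of a symmetric strictly sign-regular matrix provided that
$$|\lambda_i/\lambda_{i+m}|\geq\bigl(7m\log^2(m+1)\bigr)^{2m}\qquad\text{whenever }1\leq i<i+m\leq n.$$
\end{thm}

So when all indices are nodes, a drop by $m^{(2+o(1))m}$ over every $m$ consecutive steps is necessary, and a drop of the same form, with a different $o(1)$, is sufficient. Also, every subset of $2{:}n{-}1$ is the set of breaks of exactly four signatures. Hence all but a vanishing fraction of signatures have $(1/2+o(1))n$ breaks and force a condition number of at least $n^{(1-o(1))n}$.

\medskip
\pf Divide the terms of each sum in~(\ref{phi}) by that sum. This gives probability vectors $\ell_k(i)$, $1\leq i\leq k$, and $r_k(j)$, $k\leq j\leq n-1$. For positive weights $w_k$, differentiation with respect to $\log y_{ij}$ shows that $y$ is a critical point of $\sum_kw_k\log\phi_k$ if and only if
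\begin{equation}
w_j\sum_{i'\leq i}\ell_j(i')=w_i\sum_{j'\geq j}r_i(j')\qquad\text{for all } i<j. \label{crit}
\end{equation}

For (a) and (b), put $\theta:=\pi/(2n)$, $\sn m:=\sin m\theta$, and $y^\circ_{ij}:=\sn{i+j+1}/\sn{i+j-1}$. The terms of the two sums in $\phi_k(y^\circ)$ are
$$\frac{\sn{2k-1}\sn{2k}}{\sn{i+k-1}\sn{i+k}}\qquad\text{and}\qquad\frac{\sn{2k}\sn{2k+1}}{\sn{k+j}\sn{k+j+1}}.$$
They telescope, since $\sn1/(\sn m\sn{m+1})=\cot m\theta-\cot(m+1)\theta$. The two sums equal $\sn{2k-1}/\sn1$ and $\sn{2k+1}/\sn1$, and for $w_k\equiv1$ both sides of~(\ref{crit}) equal $2\sin i\theta\cos j\theta/\sn{i+j}$. By convexity, $y^\circ$ minimizes $\prod_k\phi_k$. Since $\prod_{k=1}^n\sn{2k-1}=2^{1-n}$ and $\sn{2n-1}=\sn1$,
$$\min_y\prod_{k=1}^{n-1}\phi_k(y)=\prod_{k=1}^{n-1}\frac{\sn{2k-1}\sn{2k+1}}{\sn1^2}=\frac{4^{1-n}}{\sn1^{2n}}=\kappa_n.$$
Hence $\rho(\Lambda)^{n-1}\geq\kappa_n|\lambda_n/\lambda_1|$ for every $\Lambda$. This, with $\nu$ in place of $n$, and Theorem~\ref{main}(a) give (a). For (b), apply Theorem~\ref{main}(b) to a tuple with the required signs and with $|\lambda_k/\lambda_{k+1}|=3\phi_k(y^\circ)$.

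For (c), put $\omega_m:=4m\log^2(m+1)$. Then $1\leq\omega_1\leq\omega_2\leq\cdots$ and $\sum_m1/\omega_m\leq1$, and the hypothesis implies
\begin{equation}
(3\omega_m^2)^m\,|\lambda_{i+m}/\lambda_i|\leq1. \label{hyp}
\end{equation}
We show that $\rho(\Lambda)\leq1/3$. Let $h_k(y):=3|\lambda_{k+1}/\lambda_k|\phi_k(y)$. Fix $N\geq1$, let $y$ minimize $\sum_kh_k^N$, and put $w_k:=h_k(y)^N$. Then~(\ref{crit}) holds, and it holds trivially for $i=j$ too. Denote the common value of its two sides by $F(i,j)$. This function increases in $i$ and decreases in $j$, and $F(k,k)=w_k$. Therefore
\begin{equation}
F(i,j)\leq\min_{i\leq k\leq j}w_k. \label{flux}
\end{equation}

The logarithm of the first sum in~(\ref{phi}) equals $\sum_i\ell_k(i)\bigl(\sum_{l=i}^{k-1}\log y_{lk}-\log\ell_k(i)\bigr)$, and similarly for the second. In $\sum_kw_k\log\phi_k$, the terms with $\log y_{ij}$ cancel by~(\ref{crit}), and only the entropies remain. Gibbs' inequality and $\sum1/\omega_m\leq1$ then give
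$$\sum_kw_k\log\phi_k\leq\sum_kw_k\Bigl(\sum_i\ell_k(i)\log\omega_{k-i+1}+\sum_jr_k(j)\log\omega_{j-k+1}\Bigr).$$
For $0<u<w_k$, let $m_k(u)$ be the size of the maximal interval of indices that contains $k$ and on which $w>u$. By~(\ref{flux}), each of the quantities $w_k\sum_{k-i+1\geq m}\ell_k(i)$ and $w_k\sum_{j-k+1\geq m}r_k(j)$ is at most the measure of $\{u\in(0,w_k):m_k(u)\geq m\}$. Summation by parts bounds the $k$th term on the right by $2\int_0^{w_k}\log\omega_{m_k(u)}\,du$. Consequently,
$$\sum_kw_k\log h_k\leq\int_0^\infty\sum_{k:\,w_k>u}\log\bigl(3\,\omega_{m_k(u)}^2\,|\lambda_{k+1}/\lambda_k|\bigr)\,du\leq0,$$
because every maximal interval makes a nonpositive contribution to the integrand, by~(\ref{hyp}).

Thus $\sum_kw_k\log w_k\leq0$. Since $w\log w\geq-1$ for $w>0$, it follows that $w_k\leq n+3$ for all $k$. Hence $3\rho(\Lambda)\leq(n+3)^{1/N}$. Let $N\to\infty$ and apply Theorem~\ref{main}(b). \eop

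A totally negative matrix of order $n\geq3$ has a single break, at $k=2$. In this case the inverse problem can be solved exactly.

\begin{thm}\label{negative}
A real $n$-tuple is the spectrum of a totally negative matrix if and only if it can be numbered so that $\lambda_1<0<\lambda_n<\cdots<\lambda_2$ and
\begin{equation}
w_1>w_2+\cdots+w_n,\qquad\text{where}\quad w_i:=\prod_{j\neq i}\Bigl|1-\frac{\lambda_j}{\lambda_i}\Bigr|^{-1}. \label{tn}
\end{equation}
The realizing matrix can be chosen symmetric.
\end{thm}

\pf By Jacobi's formula for the minors of an inverse, $A$ is totally negative if and only if $B:=SA^{-1}S$ has negative determinant and positive minors of all orders less than $n$. Put $\mu_i:=1/\lambda_i$ and $\chi(z):=\prod_i(z-\mu_i)$. Then
\begin{equation}
|\lambda_i|\,/\,|\chi'(\mu_i)|=|\lambda_1\cdots\lambda_n|\;w_i. \label{weights}
\end{equation}
For any matrix $B$ with simple eigenvalues $\mu_i$, let $a_i$ and $b_i$ be the $(1,1)$ and $(n,n)$ entries of the spectral projection $\adj(\mu_iI-B)/\chi'(\mu_i)$. Let $h(z)$ be the product of the $(1,n)$ and $(n,1)$ entries of $\adj(zI-B)$. The projections have rank one, so
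\begin{equation}
a_ib_i\,\chi'(\mu_i)^2=h(\mu_i),\qquad (B^{-1})_{11}=\sum_i\lambda_ia_i,\qquad (B^{-1})_{nn}=\sum_i\lambda_ib_i. \label{proj}
\end{equation}

Necessity. Let $A$ be totally negative. By~(\ref{gk}), $\mu_1<0$ and $\mu_i>|\mu_1|$ for $i\geq2$. With $V$ as in (F1), we have $b_i=V_{ni}(V^{-1})_{in}>0$, since $V$ and $V^{-T}$ are flag-positive. The same argument for $V^\sharp$ gives $a_i>0$. Next,
$$\adj(zI-B)_{1n}=(B-zI)[1{:}n{-}1,\,2{:}n]=\sum_{\gamma\subseteq2:n-1}z^{\#\gamma}\,B[(1{:}n{-}1)\setminus\gamma,\;(2{:}n)\setminus\gamma],$$
and similarly for the $(n,1)$ entry. So $h$ has nonnegative coefficients, and $h(\mu_i)\geq h(\mu_1)>0$ for all $i$.

The entries $A_{11}=(B^{-1})_{11}$ and $A_{nn}=(B^{-1})_{nn}$ are negative. By~(\ref{proj}) and the Cauchy--Schwarz inequality,
$$\frac{|\lambda_1|\sqrt{h(\mu_1)}}{|\chi'(\mu_1)|}=|\lambda_1|\sqrt{a_1b_1}>\sum_{i\geq2}\lambda_i\sqrt{a_ib_i}\geq\sum_{i\geq2}\frac{\lambda_i\sqrt{h(\mu_1)}}{|\chi'(\mu_i)|}.$$
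By~(\ref{weights}), this is~(\ref{tn}).

Sufficiency. Let $T=T(\mu)$ be the Jacobi matrix, symmetric with positive codiagonal, of the probability measure with masses $a_i$ proportional to $1/|\chi'(\mu_i)|$ at the points $\mu_i$. It has eigenvalues $\mu_i$ and depends continuously on them. Apply~(\ref{proj}) to $B=T$. Here $h$ is constant, so $b_i$ is also proportional to $1/|\chi'(\mu_i)|$, and hence $b_i=a_i$. By~(\ref{tn}) and~(\ref{weights}), both $(T^{-1})_{11}$ and $(T^{-1})_{nn}$ are negative.

Since $\det T<0$, the submatrices $T(2{:}n)$ and $T(1{:}n{-}1)$ have positive determinants. By interlacing, each has at most one nonpositive eigenvalue, so both are positive definite. A nonzero minor of a tridiagonal matrix is a product of codiagonal entries and contiguous principal minors. Hence all minors of $T$ of order less than $n$ are nonnegative.

The matrix $G_\delta:=(\delta^{(i-j)^2})$, $0<\delta<1$, is totally positive and tends to $I$ as $\delta\to0$. By the Cauchy--Binet formula, $G_\delta TG_\delta$ has negative determinant and positive minors of all smaller orders. It remains to restore the spectrum. The hypotheses are open, so they hold for all $\mu'$ in a closed ball centered at $\mu$. Let $\Phi_\delta(\mu')$ be the increasingly ordered spectrum of $G_\delta T(\mu')G_\delta$. As $\delta\to0$, $\Phi_\delta$ tends uniformly to the identity on the ball. For small $\delta$, the continuous map $\mu'\mapsto\mu+\mu'-\Phi_\delta(\mu')$ therefore sends the ball into itself, and has a fixed point $\mu'$ by Brouwer's theorem. Then $B:=G_\delta T(\mu')G_\delta$ has spectrum $\mu$, and $SB^{-1}S$ is the required symmetric matrix. \eop

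We close with three consequences. The first identifies the signatures for which the theorem of Gantmacher and Krein has a full converse.

\begin{corol}
Fix a signature. Every tuple satisfying~(\ref{gk}) is the spectrum of a strictly sign-regular matrix if and only if the signature has no breaks, that is, if and only if it is the signature of $\pm I$ or $\pm J$.
\end{corol}

\pf If there is a break, Theorem~\ref{explicit}(a), applied to the first and third nodes, gives $|\lambda_1/\lambda_n|\geq4$. If there is none, then after a change of sign $\lambda_1>0$ and $\Lambda$ is positive or alternating. For large odd $N$, realize the real $N$th roots of the $\lambda_j$ by a matrix $C$: a positive definite Jacobi matrix in the first case, and the anti-bidiagonal matrix of~\cite[Theorem~1]{H} in the second. Then $C$ is nonsingular and sign-regular, and $C^2$ is oscillatory, so $C^{N-1}$ is totally positive once $N\geq2n-1$; see~\cite{GK,H}. Hence $C^N$ is strictly sign-regular with spectrum $\Lambda$. \eop

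The next corollary completes the solution for order three.

\begin{corol}
A real triple with $|\lambda_1|>|\lambda_2|>|\lambda_3|$ and $\lambda_1\lambda_3<0$ is the spectrum of a strictly sign-regular matrix if and only if
$$\bigl(1+|\lambda_2/\lambda_1|\bigr)\bigl(1+|\lambda_3/\lambda_2|\bigr)<2.$$
\end{corol}

\pf Nonzero scaling and the map $A\mapsto SA^{-1}S$ preserve both strict sign regularity and this inequality. They reduce the problem to the triple $(-1,a,ab)$ with $0<a,b<1$, for which a realizing matrix must be totally negative. In Theorem~\ref{negative},
$$w_1-w_2-w_3=\frac{2-(1+a)(1+b)}{(1+a)(1-b)},$$
and the claim follows. \eop

Finally, the bounds in Theorem~\ref{explicit}(a) do not depend on the order of the matrix, so they pass to integral operators. No smoothness is needed.

\begin{corol}
Let $K$ be a continuous real kernel on $[0,1]^2$ such that $\varepsilon_k\det(K(u_i,v_j))_{i,j=1}^k\geq0$ for all $k$ and all increasing sequences $(u_i)$, $(v_j)$. If $m$ of the indices $2,\ldots,k$ are breaks of the infinite signature $(\varepsilon_j)$, then the singular values of the integral operator on $L_2[0,1]$ satisfy
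$$s_k\leq\frac{s_1}{\kappa_{m+1}}\leq\frac{s_1}{4}\Bigl(\frac{\pi}{m+1}\Bigr)^{2m+2}.$$
\end{corol}

\pf The case $m=0$ is trivial. Otherwise, for $n>k$, the inequality holds for the sign-regular matrix $(K(i/n,j/n)/n)_{i,j=1}^n$ by (F5) and Theorem~\ref{explicit}(a), applied with $p=1$ and $q$ the last break not exceeding $k$. The nonzero singular values of this matrix are those of a step kernel, and these step kernels converge to $K$ uniformly as $n\to\infty$. \eop

\end{document}
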